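# What Degree Buys in Byzantine-Resilient Aggregation of Normalized Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning with information-theoretic privacy computes on secret shares, which favors polynomials of low degree. The schemes ByITFL and LoByITFL therefore aggregate normalized updates by a quotient of two polynomials, guided by a root update of the federator. We ask how resilient any such quotient of degree $k$ can be. We consider $N$ users holding real unit vectors in dimension at least two, of whom $B$ are Byzantine. The *floor* of a rule is its worst error when all honest users agree, where a vanishing denominator counts as a failure.

Let the honest update lie within angle $\rho$ of the root update. For $k\le B/2$ and $B/N$ bounded below $1/2$, we prove that the optimal floor is $\Theta(\min\{\rho,B/(Nk)\})$. The second term is attained without a root dataset, by a rule whose error on honest updates with standard deviation $\sigma$ is $O(\sigma\sqrt{B/N}+B/(Nk))$. For $k=o(B)$ and $B=o(N)$, we also find the constant: without a root dataset, the optimal floor is $(1+o(1))B/(N\lceil k/2\rceil)$. Finally, for $N\ge 2B+2$ and sufficiently small $\rho$, the least degree at which a rule improves on ignoring the users is exactly $B+1$.

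## 1 Introduction

In federated learning (FL), a federator repeatedly combines model updates that users compute on their private data. The updates should stay hidden, and corrupt updates from Byzantine users should have little effect. Secret sharing achieves the first goal, but natively supports only additions and multiplications. The usual tools for the second goal, such as trimming and selection, need comparisons.

The thesis [Ths], see also [XHEB24a, XHEB24b], addresses this conflict with the schemes ByITFL and LoByITFL. Following FLTrust [CFLG20], the federator computes a root update $g_0$ from a small root dataset. All updates are normalized, and the aggregate is, up to a public factor,

$$
\frac{\Sigma_2}{\Sigma_1}=\frac{\sum_i h(\langle g_0,g_i\rangle)\,g_i}{\sum_i h(\langle g_0,g_i\rangle)}, \tag{1.1}
$$

where the discriminator function $h$ is a polynomial. The users evaluate $\Sigma_1$ and $\Sigma_2$ on shares, and a common random mask lets the federator learn only the quotient. Degree is the scarce resource: the number of users required by ByITFL and the bit length of the field in LoByITFL grow linearly with it. The thesis selects a cubic $h$ and evaluates it experimentally.

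This mechanism is not tied to (1.1). Any pair of polynomials can be evaluated in the same way, including pairs that compare users with each other. This raises the question we study: *what is the smallest error that a quotient of degree $k$ can guarantee, and how much of it is owed to the root dataset?*

One might expect the division to help greatly, since rational functions approximate ReLU with error $e^{-\Theta(\sqrt k)}$ [New64]. We show that the floor decays only as $1/k$ until the degree is comparable to $B$. With $\epsilon=B/N$, and for real unit vectors in any dimension $d\ge2$, our results are as follows.

- **A rule without a root dataset.** For $\epsilon$ bounded below $1/2$, our rule ScaleTrust has degree at most $k$ and error $O(\sqrt\epsilon\,\sigma+\epsilon/k)$ (Theorem 1).
- **A matching converse.** For $k\le B/2$, every quotient of degree $k$ has floor $\Omega(\min\{\rho,\epsilon/k\})$, however it uses the root update (Theorem 2, Corollary 1).
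- **Sharp constants.** For $k=o(B)$ and $B=o(N)$, the optimal floor without a root dataset is $(1+o(1))\epsilon/\lceil k/2\rceil$. If also $k\to\infty$ and $\epsilon/k\le\rho=o(1/k)$, the root update gains exactly a factor of two. In that regime, (1.1) is asymptotically optimal when $h$ is a Dirichlet kernel (Corollary 2).
- **An exact threshold.** For $N\ge2B+2$ and sufficiently small $\rho$, a constant output is optimal among rules of degree at most $B$, but not among rules of degree $B+1$ (Theorem 3).

## 2 Related Work

### 2.1 Robust Aggregation under Secure Computation

The closest works are ByITFL and LoByITFL. Their resilience theorems state that (1.1) is computed correctly despite Byzantine users. They do not compare it with other rules of the same degree.

Without restrictions on the computation, the standard criterion asks for error at most $\sqrt\kappa\,\sigma$. Necessarily $\kappa\ge B/(N-2B)$, and the trimmed mean achieves $\kappa=O(\epsilon)$ for $\epsilon$ bounded below $1/2$ [AFG+23]; see [BBFE26] for recent bounds on other rules. The first term of our guarantee has this optimal order.

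SABLE [CGP+23] and Giskard [TSMB26] evaluate robust statistics under encryption or secret sharing. Majority votes can be written as polynomials through Fermat's little theorem [JHS26]. Such constructions exploit reduction modulo the field size, which ByITFL avoids and our model does not cover. It is shown in [OMT+26, Proposition 2] that an average of a fixed function of the individual inputs cannot be robust. We are not aware of earlier bounds, upper or lower, that determine the Byzantine error as a function of the degree.

### 2.2 Origins of the Techniques

Matching moments is a standard route to lower bounds [DKS17], and $k$ moments determine a distribution on an interval up to Wasserstein distance of order $1/k$ [KV17]. Our attack has to match moments exactly with only $B$ points of equal weight. We achieve this by combining a rounding step with the classical extremal argument for Markov's moment problem [KN77].

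ScaleTrust downweights outliers, as filtering algorithms do [DKK+16]. It repeats cheap coarse tests more often than expensive fine ones, an idea from robust phase estimation [KLY15]. Its choice of scale resembles Lepski's method [Lep91]. The rule in Proposition 2 is a one-step estimator in the spirit of [Bic75] and of centered clipping [KHJ21]. The proof of Theorem 3 uses an exchange argument of the kind used for volume sampling [DRVW06].

## 3 System Model and Preliminaries

We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean, and $\mathbb S$ is the unit sphere of $\mathbb R^d$. Throughout, $d\ge2$, $B\ge1$, $N>2B$ and $k\ge1$. We put $n=N-B$ and $\epsilon=B/N$.

### 3.1 System Model

User $i\in[N]$ submits $g_i\in\mathbb S$. The root update $g_0\in\mathbb S$ is public. A *rule of degree at most $k$* is a quotient $F=\Sigma_2/\Sigma_1$, where the scalar $\Sigma_1$ and the $d$ coordinates of $\Sigma_2$ are real polynomials of total degree at most $k$ in the entries of $g_1,\dots,g_N$. The coefficients may depend arbitrarily on $g_0$ and on all system parameters. No symmetry is assumed. For example, (1.1) has degree at most $\deg h+1$.

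We analyze the function being computed. The secret sharing protocol and the quantization error are outside our scope.

### 3.2 Preliminaries

#### 3.2.1 Dirichlet Kernel

For odd $s$, let $D_s$ be the polynomial of degree $(s-1)/2$ with

$$
D_s(\cos\theta)=\frac1s\sum_{|j|\le (s-1)/2}\cos j\theta=\frac{\sin(s\theta/2)}{s\sin(\theta/2)}.
$$

Two unit vectors at angle $\theta$ have distance $r=2\sin(\theta/2)$. The two expressions, together with $1-\cos j\theta\le j^2r^2/2$, give

$$
|D_s(\cos\theta)|\le1,\qquad r\,|D_s(\cos\theta)|\le\frac2s,\qquad 1-D_s(\cos\theta)\le\frac{(s^2-1)r^2}{24}. \tag{3.1}
$$

For $l\ge1$, put $K_l=D_{2^l+1}^2$. This polynomial has degree $2^l$ and maps $[-1,1]$ to $[0,1]$. By (3.1) and $1-x^2\le2(1-x)$,

$$
K_l(\cos\theta)\le\frac{4}{4^lr^2},\qquad 1-K_l(\cos\theta)\le\frac{4^lr^2}{6}. \tag{3.2}
$$

#### 3.2.2 Majority Polynomials

Let $\mathrm{Maj}_r(x)$ be the probability that more than $r$ of $2r+1$ independent trials succeed, each with probability $x$. It is a polynomial of degree $2r+1$, and $\mathrm{Maj}_r(1-x)=1-\mathrm{Maj}_r(x)$. For $0\le x\le1/2$, each of the $4^r$ favorable outcomes has probability at most $x^{r+1}(1-x)^r$. Hence

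$$
\mathrm{Maj}_r(x)\le x\,(4x(1-x))^r. \tag{3.3}
$$

#### 3.2.3 Bernstein–Szegő Inequality

If a real trigonometric polynomial $T$ of degree at most $m$ satisfies $|T|\le1$, then $T'^2+m^2T^2\le m^2$ [BE95, Theorem 5.1.3]. Thus $\arcsin T$ is $m$-Lipschitz, and

$$
|T(\tau)-T(-\tau)|\le2\sin(m\tau)\qquad\text{for }0\le\tau\le\frac{\pi}{2m}. \tag{3.4}
$$

### 3.3 Threat Model and Defense Goals

An unknown set $H$ of $n$ users is honest. The users in $A=[N]\setminus H$ know all updates and submit arbitrary unit vectors. We write

$$
\mu=\frac1n\sum_{i\in H}g_i,\qquad r_i=\|g_i-\mu\|,\qquad \sigma^2=\frac1n\sum_{i\in H}r_i^2 .
$$

The error of a rule is $\|F-\mu\|$.

For $0<\rho\le\pi$, let $\mathcal U_\rho$ be the set of inputs in which at least $n$ users submit the same vector $v$, and $v$ is within angle $\rho$ of $g_0$. The *floor* of $F$ is the supremum of $\|F-v\|$ over $\mathcal U_\rho$. It is infinite if $\Sigma_1$ vanishes somewhere on $\mathcal U_\rho$, since the federator then obtains no aggregate.

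Let $\delta_k(\rho)$ be the infimum of the floors of all rules of degree at most $k$. For $\rho=\pi$ the root update carries no information, which models the absence of a root dataset. Any guarantee of the form $\|F-\mu\|\le C\sigma+\delta$ implies that the floor is at most $\delta$.

## 4 Main Result

We first present ScaleTrust and bound its error. We then give an attack that applies to every rule of low degree. The remaining subsections determine the constants and the role of the root update.

### 4.1 ScaleTrust

ScaleTrust trusts a user whose update is close to a majority of the updates. Closeness is tested at several scales, and the rule refines the scale until too much weight would be lost. All trust scores are polynomials in the pairwise cosine similarities.

Fix $\epsilon_0<1/2$ with $\epsilon\le\epsilon_0$, and put $\gamma=(1/2-\epsilon_0)/2$. Let $R$ be the least positive integer with $(1-4\gamma^2)^R\le1/16$, and let $S_j=\mathrm{Maj}_{Rj}$. By (3.3),

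$$
S_j(x)\le16^{-j}x\qquad\text{for }0\le x\le\epsilon+\gamma. \tag{4.1}
$$

Given a degree budget $k_0\ge0$, let $L\ge0$ be the largest integer with $3200R(2^L-1)\le k_0$. The rule has four steps.

**A. Measuring Agreement.** For each user $i$ and level $l\in[L]$, put

$$
a_{i,l}=\frac1N\sum_{j\in[N]}K_l(\langle g_i,g_j\rangle).
$$

This is a soft version of the fraction of users within distance about $2^{-l}$ of user $i$.

**B. Testing for a Majority.** Put $w_{i,0}=1$ and

$$
w_{i,l}=\prod_{t=1}^{l}S_{l-t+1}(a_{i,t}),\qquad \beta_l=\frac1N\sum_{i\in[N]}(1-w_{i,l}).
$$

Thus $\beta_l$ is the fraction of the weight removed at level $l$, and $\beta_0=0$.

**C. Choosing the Level.** For $l\in[L]$, put

$$
\lambda_l=\left(1+\Big(\frac{2\beta_l}{3\epsilon}\Big)^{16(L-l+1)}\right)^{-1}.
$$

Consider a walk that starts at level $0$, advances from level $l-1$ to level $l\le L$ with probability $\lambda_l$, and otherwise stops. Let $\ell$ be its final level, and put

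$$
w_i=\mathbb E\,w_{i,\ell},\qquad Z=\prod_{l=1}^L\lambda_l^{-1},\qquad W_i=Zw_i .
$$

The walk only describes a sum of $L+1$ terms. The rule is deterministic.

**D. Aggregation.** The output is $F=\sum_i\mathrm{TS}_i\,g_i/\sum_i\mathrm{TS}_i$, with one of two choices of trust scores.

- The *basic rule* takes $k_0=k-1$ and $\mathrm{TS}_i=W_i$.
- The *refined rule* is defined for odd $k$ and a parameter $\eta\le1/4$. It takes $\epsilon_0=1/4$, lets $k_0$ be the largest even integer not exceeding $\eta k$, and puts $s=k-k_0$. Its trust scores are $\mathrm{TS}_i=W_i(\beta+\epsilon\eta^{-2}h_i)$, where

$$
h_i=\frac1N\sum_{j\in[N]}D_s(\langle g_i,g_j\rangle),\qquad \beta=\frac1N\sum_{i\in[N]}(1-h_i).
$$

### 4.2 Theoretical Analysis of ScaleTrust

**Theorem 1.** *In each of the following cases, ScaleTrust has degree at most $k$, its denominator is positive on $\mathbb S^N$, and the stated bound holds for all inputs and all honest sets.*

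1. *If $\epsilon\le\epsilon_0<1/2$, the basic rule satisfies*
$$
\|F-\mu\|\le C\Big(\sqrt\epsilon\,\sigma+\frac\epsilon k\Big),
$$
*where $C$ depends only on $\epsilon_0$.*

2. *If $k$ is odd and $\epsilon^{1/3}\le\eta\le1/4$, the refined rule satisfies*
$$
\|F-\mu\|\le\frac C\eta\sqrt\epsilon\,\sigma+(2+C\eta)\frac\epsilon k,
$$
*where $C$ is an absolute constant.*

The proof rests on three properties of the weights from step C.

**Lemma 1.** *The weights $w_i\in[0,1]$ satisfy the following, where $C_0$ depends only on $\epsilon_0$.*

1. *Each $W_i$ is a polynomial of degree at most $k_0$ in the updates.*
2. *$\sum_{i\in[N]}(1-w_i)\le\frac85B$.*
3. *$w_ir_i\le C_0\big(\sigma/\sqrt\epsilon+1/(k_0+1)\big)$ for all $i\in[N]$.*

*Proof of Lemma 1.* **(Degree)** For $L=0$ we have $W_i=1$. Let $L\ge1$. The degree of $a_{i,t}$ is at most $2^{t+1}$, and that of $S_j$ is at most $3Rj$. Hence $w_{i,l}$ and $\beta_l$ have degree at most

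$$
\sum_{j\ge1}3Rj\,2^{l-j+2}=24R\,2^l .
$$

The degrees of the polynomials $\lambda_l^{-1}$ therefore sum to at most $\sum_{j\ge1}16j\cdot24R\,2^{L-j+1}=1536R\,2^L$. We have $Z\Pr[\ell=L]=1$ and, for $l<L$,

$$
Z\Pr[\ell=l]=(\lambda_{l+1}^{-1}-1)\prod_{t>l+1}\lambda_t^{-1}.
$$

Thus $W_i$ is a polynomial of degree at most $1560R\,2^L\le3200R(2^L-1)\le k_0$.

**(Removed weight)** Let $x\ge3\epsilon/2$. If $\beta_\ell>x$, the walk has entered the first level $l$ with $\beta_l>x$. This has probability at most $\lambda_l\le(3\epsilon/(2x))^{16}$. Therefore

$$
\mathbb E\beta_\ell\le\frac{3\epsilon}2+\int_{3\epsilon/2}^\infty\Big(\frac{3\epsilon}{2x}\Big)^{16}dx=\frac85\epsilon,
$$

which is the second claim.

**(Distant users)** Put $C_1=\sqrt{20/\gamma}>2$. We first show that for all $i$ and $l$,

$$
w_{i,l}\,r_i\le C_1\max\{\sigma,2^{-l}\}. \tag{4.2}
$$

We may assume $r_i\ge C_1\max\{\sigma,2^{-l}\}$. Let $t$ be the least integer with $r_i\ge C_12^{-t}$. Since $r_i\le2$, we have $1\le t\le l$.

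At most a fraction $4\sigma^2/r_i^2$ of the honest users have $r_j>r_i/2$. The other honest users are at distance at least $r_i/2$ from $g_i$. By (3.2),

$$
a_{i,t}\le\epsilon+\frac{4\sigma^2}{r_i^2}+\frac{16}{4^tr_i^2}\le\epsilon+\gamma .
$$

Now (4.1) gives $w_{i,l}\le2^{-(l-t+1)}$. Since $r_i<C_12^{1-t}$, this proves (4.2).

It remains to show that the walk rarely stops too early. Call a level $l\in[L]$ *coarse* if $4^l\sigma^2\le\gamma\epsilon/2$. Fix such a level, and put $y_i=4^l(r_i^2+\sigma^2)/6$ for $i\in H$. By (3.2), $1-a_{i,t}\le\epsilon+y_i$ for all $t\le l$.

If $y_i\le\gamma$, then (4.1) and the identity $1-S_j(x)=S_j(1-x)$ give $1-w_{i,l}\le(\epsilon+y_i)/15$. If $y_i>\gamma$, then $1-w_{i,l}\le y_i/\gamma$. In both cases $1-w_{i,l}\le\epsilon/15+y_i/\gamma$. The average of $y_i$ over $H$ is $4^l\sigma^2/3\le\gamma\epsilon/6$. Including the Byzantine users, we obtain

$$
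\beta_l\le\epsilon+\frac\epsilon{15}+\frac\epsilon6\le\frac54\epsilon,
\qquad\text{so}\qquad
1-\lambda_l\le\Big(\frac56\Big)^{16(L-l+1)}\le4^{-(L-l+1)} .
$$

The walk either reaches $L$, stops just before a coarse level, or stops just before a level that is not coarse. In the last case $2^{-\ell}\le3\sigma/\sqrt{\gamma\epsilon}$. Hence

$$
\mathbb E\,2^{-\ell}\le2^{-L}+\sum_{l=1}^L2^{1-l}4^{-(L-l+1)}+\frac{3\sigma}{\sqrt{\gamma\epsilon}}\le2^{1-L}+\frac{3\sigma}{\sqrt{\gamma\epsilon}} .
$$

By the choice of $L$, we have $2^{L+1}\ge(k_0+1)/(3200R)$. Averaging (4.2) over $\ell$ proves the third claim. ∎

*Proof of Theorem 1.* For any real weights $u_i$ with positive sum, the identity $\sum_{i\in H}(g_i-\mu)=0$ and the Cauchy–Schwarz inequality give

$$
\left\|\frac{\sum_iu_ig_i}{\sum_iu_i}-\mu\right\|\le\frac{\sigma\sqrt{n\sum_{i\in H}(1-u_i)^2}+\sum_{b\in A}|u_b|\,r_b}{\sum_iu_i}. \tag{4.3}
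$$

**(Basic rule)** Take $u_i=w_i$, which is $\mathrm{TS}_i$ divided by $Z\ge1$. By Lemma 1, the degree is at most $k$, and $\sum_iu_i\ge N-\frac85B\ge N/5$. The numerator in (4.3) is at most

$$
\sigma\sqrt{8nB/5}+BC_0\Big(\frac{\sigma}{\sqrt\epsilon}+\frac1k\Big).
$$

This proves the first part.

**(Refined rule)** The trust scores have degree at most $k_0+s-1=k-1$. Put $\lambda=\epsilon/(\epsilon+\eta^2\beta)\in(0,1]$. Up to a common positive factor, the trust scores equal

$$
u_i=w_i(1-\lambda+\lambda h_i)\in[-1,1].
$$

We have $1-u_i=(1-w_i)+w_i\lambda(1-h_i)$ and $\lambda\beta\le\epsilon/\eta^2$. Therefore $\sum_i(1-u_i)\le\frac85B+B/\eta^2\le2B/\eta^2$. Using $\epsilon\le\eta^3$, we obtain

$$
\sum_iu_i\ge(1-2\eta)N>0,\qquad\sum_i(1-u_i)^2\le\frac{4B}{\eta^2}. \tag{4.4}
$$

Let $b\in A$. For $j\in H$, we have $r_b\le\|g_b-g_j\|+r_j$. So (3.1) yields $|h_b|r_b\le\epsilon r_b+2/s+\sigma$, and

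$$
|u_b|r_b\le(1-\lambda+\epsilon)\,w_br_b+\frac2s+\sigma .
$$

At most a fraction $2\epsilon$ of all ordered pairs of users contain a Byzantine user. The honest pairs have mean squared distance $2\sigma^2$. By (3.1), $\beta\le4\epsilon+k^2\sigma^2$, and so

$$
1-\lambda\le\min\Big\{1,\frac{\eta^2\beta}{\epsilon}\Big\}\le4\eta^2+\frac{k\sigma}{\sqrt\epsilon}.
$$

Since $1-\lambda+\epsilon\le2$, $k_0+1\ge\eta k/2$ and $s\ge(1-\eta)k$, Lemma 1 now gives

$$
|u_b|r_b\le\frac{2C_0\sigma}{\sqrt\epsilon}+\Big(5\eta^2+\frac{k\sigma}{\sqrt\epsilon}\Big)\frac{2C_0}{\eta k}+\frac{2}{(1-\eta)k}+\sigma
=\frac{2+O(\eta)}k+O\Big(\frac\sigma{\eta\sqrt\epsilon}\Big).
$$

Substituting this and (4.4) into (4.3) proves the second part. ∎

### 4.3 A Moment-Matching Attack

The attack takes place on a great circle, which we identify with the unit circle of $\mathbb C$. The Byzantine users hide a rotation of the honest update from the first $m$ power sums. For $1\le m\le B$, put

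$$
\tau_m=\frac1m\arcsin\frac{B+1-m}{N-B}.
$$

By concavity of the sine,

$$
\tau_m\ge\sin\tau_m\ge\frac{B+1-m}{m(N-B)}. \tag{4.5}
$$

**Lemma 2.** *Let $1\le m\le B$ and $0\le\tau\le\tau_m$. There are angles $t_1,\dots,t_B$ and $t'_1,\dots,t'_B$ such that every trigonometric polynomial $T$ of degree at most $m$ satisfies*

$$
nT(\tau)+\sum_{b=1}^BT(t_b)=nT(-\tau)+\sum_{b=1}^BT(t'_b). \tag{4.6}
$$

*Proof of Lemma 2.* It suffices to treat real $T$. By compactness of the circle, we may assume $\tau<\tau_m$. Put $\Lambda(T)=n(T(\tau)-T(-\tau))$. The variation of a step function on the circle is the sum of the absolute values of its jumps. All integrals are over the circle.

**(Real weights)** By (3.4), $\Lambda$ has norm at most $2n\sin(m\tau)<2(B+1-m)$ with respect to the supremum norm. The unit ball of the dual of this finite-dimensional space is the convex hull of the signed point evaluations. Hence $\Lambda(T)=\sum_jc_jT(x_j)$ for finitely many angles $x_j$, with $\sum_j|c_j|<2(B+1-m)$.

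Taking $T=1$ shows $\sum_jc_j=0$. So there is a step function $\Psi$ on the circle with jump $c_j$ at $x_j$. Integration by parts gives

$$
\Lambda(T)=-\int T'\Psi .
$$

**(Rounding)** If $c$ is uniform on $[0,1)$, then $\mathbb E\,|\lfloor x+c\rfloor-\lfloor y+c\rfloor|=|x-y|$. So for some $c$, the function $\Psi_0=\lfloor\Psi+c\rfloor$ has variation less than $2(B+1-m)$. Its jumps are integers with sum zero. Its variation is therefore even, and thus at most $2(B-m)$. The remainder $\varphi=\Psi+c-\Psi_0$ takes values in $[0,1]$.

**(Replacing the remainder by arcs)** Consider the set of vectors

$$
\Big(\int f,\ \int f\cos t,\ \int f\sin t,\ \dots,\ \int f\cos mt,\ \int f\sin mt\Big)
$$

over all measurable $f$ with values in $[0,1]$. It is convex, and it is compact by weak-$*$ compactness. Start from the vector of $\varphi$, and decrease the first coordinate as far as the set allows. We reach a boundary point, attained by some $f$.

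A supporting hyperplane at this point gives a nonzero trigonometric polynomial $V$ of degree at most $m$ such that $f$ maximizes $\int Vf$. Since $V$ has at most $2m$ zeros, $f$ agrees almost everywhere with the indicator $\chi$ of $\{V>0\}$, and $\chi$ has variation at most $2m$. As $T'$ has no constant term, $\int T'\chi=\int T'\varphi$.

**(Reading off the updates)** The step function $\Phi=\Psi_0+\chi$ is integer-valued, has variation at most $2B$, and satisfies $\Lambda(T)=-\int T'\Phi$. List its upward jumps as $t'_b$ and its downward jumps as $t_b$, with multiplicity. The two lists have equal length, at most $B$. Extend both to length $B$ with identical angles. Then $\Lambda(T)=\sum_bT(t'_b)-\sum_bT(t_b)$, which is (4.6). ∎

The lemma is nearly tight for $m\ll B$. Indeed, (4.6) with $T(t)=\sin mt$ forces $n\sin(m\tau)\le B$.

### 4.4 Theoretical Analysis of the Attack

**Theorem 2.** *The optimal floor satisfies*

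1. *$\delta_k(\rho)\ge\sin\min\{\rho,\tau_k\}$ for $k\le B$ and every $\rho$, and*
2. *$\delta_k(\pi)\ge\sin\tau_{\lceil k/2\rceil}$ for $k\le2B$.*

*Proof of Theorem 2.* Let $\Sigma_2/\Sigma_1$ have degree at most $k$ and finite floor $\delta$.

**(Symmetrization)** For each honest set, the corresponding part of $\mathcal U_\rho$ is connected and contains $(g_0,\dots,g_0)$. Hence $\mathcal U_\rho$ is connected, and $\Sigma_1$ has constant sign on it. We may assume that

$$
\Sigma_1>0\quad\text{and}\quad\|\Sigma_2-v\Sigma_1\|\le\delta\,\Sigma_1\qquad\text{on }\mathcal U_\rho . \tag{4.7}
$$

These conditions are preserved when both polynomials are averaged over all permutations of the users. So we may assume that both are symmetric.

Restrict the inputs to a great circle through $g_0$, and project $\Sigma_2$ orthogonally onto its plane. This also preserves (4.7). Identify the plane with $\mathbb C$ so that $g_0=1$, and write $z_i$ for the inputs. Then $\Sigma_1$ and $\Sigma_2$ are symmetric linear combinations of monomials $\prod_iz_i^{\alpha_i}$ with $\alpha\in\mathbb Z^N$ and $\alpha^++\alpha^-\le k$. Here $\alpha^+$ is the sum of the positive exponents, and $-\alpha^-$ is the sum of the negative ones.

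Let $p_j=\sum_iz_i^j$. The symmetrization of a monomial is a sum over tuples of distinct users. By inclusion–exclusion over coinciding indices, it is a polynomial in those $p_j$ for which $j$ is the sum of a subset of the exponents. In particular, it depends only on the $p_j$ with $-\alpha^-\le j\le\alpha^+$.

**(With a root update)** Apply Lemma 2 with $m=k$ and $\tau=\min\{\rho,\tau_k\}$. We obtain two inputs in $\mathcal U_\rho$ whose honest updates have angles $\tau$ and $-\tau$, and whose power sums agree for $|j|\le k$. The symmetrized rule has the same output on both. The two honest updates are at distance $2\sin\tau$, so $\delta\ge\sin\tau$.

**(Without a root update)** For $\rho=\pi$ and $|\omega|=1$, the pair $\Sigma_1(\omega z)$, $\bar\omega\,\Sigma_2(\omega z)$ also satisfies (4.7) on the circle. Average over $\omega$. Only monomials with $\alpha^+=\alpha^-$ survive in $\Sigma_1$, and only those with $\alpha^+=\alpha^-+1$ survive in $\Sigma_2$. In both cases $\alpha^+,\alpha^-\le\lceil k/2\rceil$. The previous argument now applies with $m=\lceil k/2\rceil\le B$ and $\tau=\tau_m$. ∎

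**Corollary 1.** *For $k\le B/2$, $\epsilon\le\epsilon_0<1/2$ and every $\rho$,*

$$
\frac1\pi\min\Big\{\rho,\frac{\epsilon}{k}\Big\}\le\delta_k(\rho)\le C\min\Big\{\rho,\frac{\epsilon}{k}\Big\},
$$

*where $C$ depends only on $\epsilon_0$.*

*Proof of Corollary 1.* By (4.5), $\tau_k\ge\epsilon/(2k)$. The lower bound follows from Theorem 2 and $\sin x\ge2x/\pi$ on $[0,\pi/2]$. For the upper bound, use the better of ScaleTrust and the constant output $g_0$. ∎

**Remark 1.** The two inputs in the proof of the first part agree on *every* symmetric polynomial of degree at most $k$. The same lower bound therefore holds for a federator that observes any number of such polynomials, chosen adaptively, and processes their values arbitrarily.

### 4.5 Choice of the Discriminator Function

We now locate the rules (1.1) within this tradeoff.

**Proposition 1.** *Let $\rho\le\pi/2$.*

1. *For every function $h$, polynomial or not, the floor of (1.1) is at least $2\epsilon\sin\rho$.*
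2. *For $h=D_{2k-1}$, the rule (1.1) has degree at most $k$ and floor at most*
$$
\frac{B\,\big(\frac{2}{2k-1}+\rho\big)}{n(1-k^2\rho^2/6)-B},
$$
*provided that this denominator is positive.*

*Proof of Proposition 1.* For the first part, let the honest users submit $v=g_0\cos\rho+e\sin\rho$, where $e$ is a unit vector orthogonal to $g_0$. Let the Byzantine users submit $g_0\cos\rho-e\sin\rho$. All trust scores are equal. So the rule is either undefined or returns the plain average, whose error is $2\epsilon\sin\rho$.

For the second part, (3.1) shows that each honest score is at least $1-k^2\rho^2/6$ and each Byzantine score is at least $-1$. This bounds $\Sigma_1$ from below. Since $\|g_b-v\|\le\|g_b-g_0\|+\rho$, each Byzantine user contributes at most $2/(2k-1)+\rho$ to $\|\Sigma_2-v\Sigma_1\|$. ∎

Thus, for $k\rho\gg1$, no discriminator function makes (1.1) competitive with ScaleTrust. The constants of ScaleTrust are large, however. For small $k$ and $\epsilon$, it is better to use the plain average $\bar g=\frac1N\sum_ig_i$ in place of the root update.

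Let $U_j$ be the Chebyshev polynomials of the second kind, given by $U_j(\cos t)=\sin((j+1)t)/\sin t$, with $U_{-1}=0$. For $m\ge1$, define

$$
\psi(x,y)=U_{m-1}(\langle x,y\rangle)\,x-U_{m-2}(\langle x,y\rangle)\,y,
$$

$$
G(x,y)=\frac1m\psi(x,y)+\frac{m-1}m\,y+\frac{m-1}2(1-\|y\|^2)\,y .
$$

**Proposition 2.** *The polynomial rule $F=(1+\epsilon/m)\frac1N\sum_iG(g_i,\bar g)$ has degree at most $2m-1$. Its floor for $\rho=\pi$ is at most $\epsilon/m+C_m\epsilon^2$, where $C_m$ depends only on $m$.*

*Proof of Proposition 2.* The degree bound is immediate, since the last term of $G$ vanishes for $m=1$.

If $x=y\cos t+e\sin t$ with $y,e$ orthonormal, then $\psi(x,y)=y\cos mt+e\sin mt$. So $\psi$ maps pairs of unit vectors to unit vectors, and $G(v,v)=v$ for $v\in\mathbb S$.

We have $U_j(1)=j+1$ and $U_j'(1)=j(j+1)(j+2)/3$. The derivative of $y\mapsto G(v,y)$ at $y=v$, in direction $z$, is therefore

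$$
\frac1m\Big(m(m-1)\langle v,z\rangle v-(m-1)z\Big)+\frac{m-1}mz-(m-1)\langle v,z\rangle v=0 .
$$

On the unit ball, the first two derivatives of $G$ are bounded in terms of $m$ alone. If the honest users submit $v$, then $\|\bar g-v\|\le2\epsilon$. Hence $G(v,\bar g)=v+O_m(\epsilon^2)$ and, for $b\in A$,

$$
G(g_b,\bar g)=\frac1m\psi(g_b,v)+\frac{m-1}mv+O_m(\epsilon).
$$

Summing over all users gives

$$
F=\Big(1+\frac\epsilon m\Big)\Big(\Big(1-\frac\epsilon m\Big)v+\frac1{mN}\sum_{b\in A}\psi(g_b,v)\Big)+O_m(\epsilon^2).
$$

Each $\psi(g_b,v)$ is a unit vector, so the claim follows. ∎

For $m=2$, we get $G(x,y)=\langle x,y\rangle x+\frac12(1-\|y\|^2)y$. This is a linear discriminator applied to the similarity with the average, plus a radial correction.

**Corollary 2.** *Consider any sequence of parameters with $k/B\to0$ and $\epsilon\to0$.*

1. *Without a root dataset,*
$$
\delta_k(\pi)=(1+o(1))\frac{B}{N\lceil k/2\rceil}.
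$$
2. *If in addition $k\to\infty$, $k\rho\to0$ and $\rho\ge\epsilon/k$, then*
$$
\delta_k(\rho)=(1+o(1))\frac{B}{Nk},
$$
*and (1.1) with $h=D_{2k-1}$ attains this value.*

*Proof of Corollary 2.* Both lower bounds follow from Theorem 2 and (4.5).

For the first upper bound, it suffices to treat subsequences on which $k$ is constant or tends to infinity. In the former case, use Proposition 2 with $m=\lceil k/2\rceil$. In the latter, use the refined rule with $\eta=\epsilon^{1/3}$ and with the odd number among $k-1$ and $k$ as its degree. The second upper bound is Proposition 1. ∎

### 4.6 Improving on an Accurate Root Update

The first part of Theorem 2 stops at $k=B$. We show that the behavior changes at exactly this degree.

**Theorem 3.**

1. *If $k\le B$ and $\rho\le\tau_k$, then $\delta_k(\rho)=\sin\rho$. This is attained by the constant output $g_0\cos\rho$.*
2. *For every $\rho$, we have $\delta_{B+1}(\rho)\le\rho\sqrt{(B+1)/(N-B)}$.*

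*Hence, if $N\ge2B+2$ and $\rho$ is sufficiently small in terms of $N$ and $B$, the least degree of a rule with floor below $\sin\rho$ is $B+1$.*

*Proof of Theorem 3.* **(Degree at most $B$)** If $v$ is within angle $\rho\le\pi/2$ of $g_0$, then $\|g_0\cos\rho-v\|^2\le1-\cos^2\rho$. Theorem 2 gives the matching lower bound.

**(Degree $B+1$)** Fix $\zeta>0$, and put

$$
x_i=g_i-g_0,\qquad y_i=\|x_i\|^2+\zeta=2-2\langle g_0,g_i\rangle+\zeta .
$$

Because the updates are normalized, $y_i$ has degree one. Write $y(I)=\sum_{i\in I}y_i$.

Draw a set $J\subseteq[N]$ of size $B$ with probability proportional to $\prod_{i\in J}y_i$. Let $F$ be the expected average of the updates outside $J$. This is a rule of degree at most $B+1$ with positive denominator.

Put $j=|A\setminus J|=|J\cap H|$. Then $n(F-\mu)=\mathbb E X$, where

$$
X=\sum_{b\in A\setminus J}x_b-\sum_{i\in J\cap H}x_i .
$$

Applying the Cauchy–Schwarz inequality twice gives

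$$
\|X\|^2\le\Big(\sqrt{j\,y(A\setminus J)}+\sqrt{j\,y(J\cap H)}\Big)^2\le(B+1)\Big(\frac{j\,y(A\setminus J)}{B+1-j}+y(J\cap H)\Big).
$$

For $b\in A\setminus J$ and $i\in J\cap H$, let $J'$ be obtained from $J$ by replacing $i$ with $b$. Then $\Pr[J]\,y_b=\Pr[J']\,y_i$ and $|A\cap J'|=B+1-j$. The map $(J,b,i)\mapsto(J',b,i)$ is a bijection onto the triples with $b\in A\cap J'$ and $i\in H\setminus J'$. Therefore

$$
\mathbb E\,\frac{j\,y(A\setminus J)}{B+1-j}\le\mathbb E\,y(H\setminus J).
$$

If the honest updates are within angle $\rho$ of $g_0$, it follows that

$$
\mathbb E\|X\|^2\le(B+1)\,y(H)\le(B+1)\,n\,(\rho^2+\zeta).
$$

So $\|F-\mu\|^2\le(B+1)(\rho^2+\zeta)/n$, and we let $\zeta\to0$. The last statement follows because $B+1<n$ and $\sin\rho/\rho\to1$ as $\rho\to0$. ∎

### 4.7 Complexity Analysis

We count multiplications of two input-dependent scalars, since each of them consumes one Beaver triple in LoByITFL.

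**Proposition 3.** *For fixed $\epsilon_0$, the numerator and denominator of ScaleTrust can be computed with $O(N^2(d+k))$ multiplications. The rules of degree at most $k$ in Propositions 1 and 2 need $O(N(d+k))$.*

*Proof of Proposition 3.* The pairwise inner products take $O(N^2d)$ multiplications, and their powers up to $k$ take $O(N^2k)$. Steps B and C take $O(NL^2)$, where $L=O(\log(k+1))$. The weighted sum takes $O(Nd)$. The other two rules need only $O(N)$ inner products, their powers and a weighted sum. ∎

Table 4.1 summarizes the bounds.

**Table 4.1: Floors at degree $k$.**

| Rule | Uses $g_0$ | Floor | Conditions |
|---|---|---|---|
| (1.1), any $h$ | yes | $\ge2\epsilon\sin\rho$ | $\rho\le\pi/2$ |
| (1.1), $h=D_{2k-1}$ | yes | $\le(1+o(1))\,\epsilon/k$ | $k\to\infty$; $\epsilon,k\rho\to0$ |
| Proposition 2 | no | $\le\epsilon/\lceil k/2\rceil+O_k(\epsilon^2)$ | none |
| ScaleTrust, basic | no | $O(\epsilon/k)$ | $\epsilon\le\epsilon_0<1/2$ |
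| ScaleTrust, refined | no | $\le(2+O(\epsilon^{1/3}))\,\epsilon/k$ | $k$ odd, $\epsilon\le1/64$ |
| Any rule | allowed | $\ge\sin\min\{\rho,\tau_k\}$ | $k\le B$ |

## 5 Conclusion

We determined, up to constants, the optimal floor of quotient rules on normalized updates for $k\le B/2$ and $B/N$ bounded below $1/2$. In this range, one loses only a constant factor by taking the better of the root update itself and a rule that never looks at it. For $k=o(B)$ and $B=o(N)$, we found the exact constant without a root dataset. We also identified a regime in which the rule of ByITFL and LoByITFL, with a Dirichlet discriminator, is asymptotically optimal.

Our results are worst-case statements over the reals, and we did not run training experiments. The constants in Theorem 1 are not optimized. We leave open the exact constant for a fixed Byzantine fraction or a root update of moderate accuracy, and the effect of quantization.
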